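\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sym}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dimensionless ODEs beyond the Monte Carlo rate:\\ Sharp errors and a finite-width correction for two-layer networks}
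\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-layer network of width $p$ trained by population gradient flow on $d$-dimensional Gaussian data, with a target that depends on $k$ directions. Its risk can be predicted by ODEs that keep only $k+1$ numbers per neuron. On bounded time intervals, Arnaboldi, Stephan, Krzakala and Loureiro bounded the error of these ODEs by $\sqrt{\log p/p}$, with a further $d^{-1/2}$ for their high-dimensional version. Under a mild condition on either the activation or the initialisation, we improve these rates to $1/p$ and $1/p+1/(d-k)$, and we prove matching lower bounds. We then show how to go below $1/p$. For smooth activations and Gaussian initialisation, adding one scalar equation to the system reduces the error to $1/p^2+(k+1)/(pd)$. All the constants are independent of $p$, $d$ and $k$. They grow exponentially with the time horizon, and we show that this cannot be avoided.
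\end{abstract}

\section{Introduction}

The training of two-layer networks on Gaussian data has two classical descriptions. The equations of Saad and Solla \cite{SS,Veiga} follow all the overlaps between neurons, of which there are about $p^2$ at width $p$. The mean-field PDE \cite{MMN,CB,MMM} follows a probability measure on the $d$-dimensional weight space. Neither is practical when both $p$ and $d$ are large.

Arnaboldi, Stephan, Krzakala and Loureiro \cite{ASKL} connected the two descriptions and obtained a smaller one. For each neuron they keep its projection on the $k$-dimensional target subspace and the length of the remaining component, and they average over the direction of that component. Their main result \cite[Theorem 3.2]{ASKL} says that, with probability at least $1-e^{-z^2}$, the resulting ODEs predict the risk on $[0,T]$ up to
\begin{equation}\label{eq:old}
Ce^{CT}\big(\sqrt{\log(pT)}+z\big)/\sqrt p .
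\end{equation}
Passing to the limit $d=\infty$ in the equations costs a further $Ce^{CT}/\sqrt d$ \cite[Theorem 3.5]{ASKL}.

The proof of \eqref{eq:old} compares both the network and the reduced ODEs with the mean-field PDE, and each comparison has a Monte Carlo error $p^{-1/2}$. However, the two systems start from the same sample. We show that their Monte Carlo errors cancel, and we identify what remains. Our \textbf{main contributions} are:
\begin{itemize}
\item We replace \eqref{eq:old} by $Ce^{CT}(1+z)^2/p$, for the same equations and uniformly in $d$ and $k$ (Theorem~\ref{thm:main}). For Gaussian or spherical initialisation with $d-k\ge\max(2,d/2)$, for instance, no extra smoothness is needed.
\item We show that the high-dimensional limit costs only $Ce^{CT}/(d-k)$ (Theorem~\ref{thm:hd}).
\item We add one order parameter for the whole network, the mean cosine between the discarded directions. For Gaussian initialisation this removes the entire error of order $1/p$ (Theorem~\ref{thm:corr}).
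\item We prove lower bounds in $p$ and $d$ (Theorem~\ref{thm:lower}) and in $T$ (Proposition~\ref{prop:time}).
\end{itemize}
For smooth activations, Gaussian initialisation and fixed $k$ and $T$, the errors compare as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
Equations & Unknowns & Bound in \cite{ASKL} & Upper bound & Lower bound\\
\midrule
mean-field & $p(k+1)$ & $\sqrt{\log p/p}$ & $1/p$ & $1/p$\\
high-dimensional & $p(k+1)$ & $\sqrt{\log p/p}+1/\sqrt d$ & $1/p+1/d$ & $1/p+1/d$\\
corrected & $p(k+1)+1$ & & $1/p^2+1/(pd)$ & $1/(pd)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Related work ---}
Reductions of the mean-field PDE by symmetry appear in \cite{MMN,ABM,HC}. Apart from \cite{ASKL}, the closest result is that of Berthier, Montanari and Zhou \cite{BMZ}. They independently derived a reduced particle system for single-index targets, with spherical weights and a trained second layer, and their error on the risk is of order $p^{-1/2}+d^{-1/2}$. Zhou, Xu, Du and Fazel \cite{ZXDF} compare a finite network directly with its symmetrisation under a finite group, and split the loss into invariant and non-invariant parts (see also \cite{RZG}). We use both ideas. Their aim is a learning guarantee at polynomial width, and they do not seek the optimal rate.

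Fluctuations around the deterministic mean-field limit obey central limit theorems at scale $p^{-1/2}$ \cite{CRBV,DL}. The linearised error equation in our proof is the one studied in \cite{CRBV,GWB}. Bounds with a better dependence on time are proved in \cite{GWB,GB}, under stability or convergence hypotheses that we do not make.

That a statistic with vanishing first derivative fluctuates at scale $1/p$ goes back to von Mises \cite{vM}. Expansions in $1/p$ for \emph{expectations} in particle systems are developed in \cite{CST,Due}, and we borrow from \cite{CST} the device of replacing one particle at a time. Our bounds hold with high probability, along the whole trajectory, and in every dimension. Finally, a summed student--student overlap is used as an order parameter in \cite{ZBG}, in a scaling analysis of extensive-width networks under a different normalisation. A common off-diagonal overlap already appears in the symmetric ansatz of \cite{SS}.

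\section{Setting}

\paragraph{Data model:}
The input is $x\sim N(0,I_d)$. The target $f^\star$ depends only on the projection of $x$ on a subspace $V$ of dimension $k<d$. A teacher network whose weights $w^\star_1,\dots,w^\star_k$ span $V$ is one example. Throughout, $n=d-k$, and $w^\perp$ is the projection of $w$ on $V^\perp$. The student and its risk are
\[
f_W(x)=\frac1p\sum_{i=1}^p\sigma(w_i\cdot x),\qquad \cR(W)=\frac12\E\big(f_W(x)-f^\star(x)\big)^2 .
\]
This is the model of \cite{ASKL}, scaled so that overlaps are plain inner products. Label noise adds the same constant to all the risks below, so we omit it.

\paragraph{Training algorithm:}
We consider the gradient flow
\begin{equation}\tag{GF}\label{eq:gf}
\dot w_i=-p\nabla_{w_i}\cR(W)=\E\big[(f^\star-f_W)(x)\,\sigma'(w_i\cdot x)\,x\big],
\end{equation}
and write $\cR(t)=\cR(W(t))$. Its overlaps solve the system called (GF-ODE) in \cite{ASKL}, which describes one-pass SGD when the learning rate is small compared with the width \cite{Veiga}. Like \eqref{eq:old}, our results compare this flow with reduced equations.

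\paragraph{Technical assumptions:}
We start from the two hypotheses of \cite[Theorem 3.2]{ASKL}.
\begin{assump}\label{as:act}
The function $\sigma$ is twice differentiable, and $|\sigma|,|\sigma'|,|\sigma''|,|f^\star|\le K$.
\end{assump}
\begin{assump}\label{as:init}
The $w_i(0)$ are i.i.d., with an orthogonally invariant, $K^2/d$-subgaussian law.
\end{assump}
Let $L\in[0,\infty]$ be the Lipschitz constant of $\sigma''$. The letter $C$ denotes constants that depend only on $K$.

\section{Three dimensionless descriptions and their errors}

\subsection{Main concepts}

\paragraph{Reduced parameters:}
Write $w_i(0)=m_i+r_ig_i$, with $m_i\in V$, $r_i\ge0$ and $g_i$ a unit vector of $V^\perp$. Set
\[
\theta_i=(m_i,r_i),\qquad \Theta=(\theta_i)_{i\le p},\qquad \theta_\av=(m_\av,r_\av)=\frac1p\sum_i\theta_i,\qquad \xi_{ij}=g_i\cdot g_j .
\]
Given $\Theta$, the $g_i$ are independent and uniform on the sphere; if $r_i=0$ we draw $g_i$ in this way. We denote this conditional law by $\mathbb P_\Theta$. It is defined for every $\Theta$, without reference to Assumption~\ref{as:init}.

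\paragraph{Averaging over directions:}
In the space $L^2(V\times\R)$ of the standard Gaussian measure, define
\[
\psi(\theta)(x,y)=\sigma(m\cdot x+ry),\qquad \psi_1(\theta)(x,y)=\sigma'(m\cdot x+ry).
\]
Let $E_\ell$ be the projection on Hermite degree $\ell$ in the variable $y$, and let $S_\xi=\sum_{\ell\ge0}\xi^\ell E_\ell$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E\big[\sigma(w_i\cdot x)\sigma(w_j\cdot x)\big]=\langle\psi(\theta_i),S_{\xi_{ij}}\psi(\theta_j)\rangle .
\end{equation}
The directions enter the risk only through these terms. We obtain a reduced description by replacing every $S_{\xi_{ij}}$ with $i\ne j$ by one self-adjoint operator $P$ satisfying $Pf^\star=f^\star$. With $F=\frac1p\sum_i\psi(\theta_i)$, the risk and the dynamics become
\begin{align}
\cL_P(\Theta)&=\frac12\langle F-f^\star,P(F-f^\star)\rangle+\frac1{2p^2}\sum_i\langle\psi(\theta_i),(I-P)\psi(\theta_i)\rangle,\label{eq:L}\\
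\dot\theta_i&=-p\nabla_{\theta_i}\cL_P=-D\psi(\theta_i)^*\Big[P(F-f^\star)+\frac1p(I-P)\psi(\theta_i)\Big].\label{eq:red}
\end{align}
These equations are always started from the reduced parameters $\Theta$ of the network.

Let $\xi$ have the law of $\xi_{12}$, and put $P_n=\E S_\xi$. The choice $P=P_n$ gives the system (MF-ODE) of \cite{ASKL}, whose risk we call $\tilde\cR(t)$. The choice $P=E_0$ gives their (HDMF-ODE), whose risk we call $\bar\cR(t)$. Appendix~\ref{app:prelim} checks this correspondence.

\subsection{The overparametrised regime}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:act} hold, let $T,z\ge0$, and put $\varepsilon=(1+z)/\sqrt p$.
\begin{enumerate}
\item[(i)] For every $\Theta$, with $\mathbb P_\Theta$-probability at least $1-e^{-z^2}$,
\[
\sup_{t\le T}|\cR(t)-\tilde\cR(t)|\le Ce^{CT}\Lambda\,\varepsilon^2,\qquad
\Lambda=1+\frac1p\sum_i\min\Big\{L,\frac{1+r_\av}{r_i},\frac1\varepsilon\Big\}.
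\]
\item[(ii)] Suppose that Assumption~\ref{as:init} holds, and that either $L\le K$ or $\E[1/r_1]\le K$. Then, with probability at least $1-e^{-z^2}$,
\[
\sup_{t\le T}|\cR(t)-\tilde\cR(t)|\le Ce^{CT}\,\frac{(1+z)^2}{p}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The network function differs from its symmetrised counterpart by order $p^{-1/2}$. To leading order, this difference solves a linear equation that commutes with the rotations of $V^\perp$, and whose source is orthogonal to the invariant functions. It therefore stays orthogonal to the symmetrised residual, and it affects the risk only at second order.

\begin{remark}
Since $\Lambda\le1+1/\varepsilon$ and the risks are bounded, part (i) always gives $Ce^{CT}(1+z)/\sqrt p$. So the logarithm in \eqref{eq:old} can be removed with no additional hypothesis. The condition in (ii) holds for $\operatorname{erf}$ and $\tanh$, whatever the initialisation. For $N(0,I_d/d)$, or for the uniform law on the unit sphere, one has $\E[1/r_1]\le C\sqrt{d/n}$ when $n\ge2$. In these cases (ii) covers every activation allowed in \cite[Theorem 3.2]{ASKL}.
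\end{remark}

\paragraph{The high-dimensional limit:}
The variable $\xi$ is symmetric, $|\xi|\le1$ and $\E\xi^2=1/n$. Hence $0\le\E\xi^\ell\le1/n$ for all $\ell\ge1$, which means that
\begin{equation}\label{eq:Pn}
\|P_n-E_0\|\le1/n .
\end{equation}
Gr\"onwall's lemma turns this into the following statement; see \eqref{eq:det}.

\begin{theorem}\label{thm:hd}
Under Assumption~\ref{as:act}, $\sup_{t\le T}|\tilde\cR(t)-\bar\cR(t)|\le Ce^{CT}/(d-k)$ for every $\Theta$. In the setting of Theorem~\ref{thm:main}(ii) we therefore have, with probability at least $1-e^{-z^2}$,
\[
\sup_{t\le T}|\cR(t)-\bar\cR(t)|\le Ce^{CT}\Big(\frac{(1+z)^2}{p}+\frac1{d-k}\Big).
\]
\end{theorem}

\subsection{The finite-width correction}

The linear activation, although unbounded, shows what the mean-field equations miss. For $\sigma(u)=u$ the flow drives $\sum_iw_i^\perp$ to zero. If $p$ vectors of equal length sum to zero, their mean cosine is $-1/(p-1)$, whereas $P_n$ sets it to $0$. We therefore let the mean cosine evolve. Use \eqref{eq:L} and \eqref{eq:red} with
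\begin{equation}\tag{CMF-ODE}\label{eq:cmf}
P=P_n+\chi(t)E_1,\qquad
\dot\chi=-2\Big\|\frac1p\sum_iE_0\psi_1(\theta_i)\Big\|^2\Big(\chi+\frac1p\Big),
\end{equation}
starting from
\[
\chi_0=\frac1{p^2}\sum_{i\ne j}\xi_{ij}=\Big|\frac1p\sum_ig_i\Big|^2-\frac1p .
\]
We call the resulting risk $\hat\cR(t)$. The term that has been added to $\cL_{P_n}$ is
$\frac{\chi}{2p^2}\sum_{i\ne j}r_ir_j\langle E_0\psi_1(\theta_i),E_0\psi_1(\theta_j)\rangle$.

\begin{theorem}\label{thm:corr}
Suppose that $|f^\star|\le K$ and $\sigma\in C^8$, with $|\sigma^{(j)}|\le K$ for $0\le j\le8$. Let $\Theta$ satisfy $r_\av\le K$, and put $\eta=\frac1p\sum_i|\theta_i-\theta_\av|^2$. Then, with $\mathbb P_\Theta$-probability at least $1-e^{-z^2}$,
\[
\sup_{t\le T}|\cR(t)-\hat\cR(t)|\le Ce^{CT}\,\frac{(1+z)^4}{p}\Big(\frac1p+\frac1{d-k}+\eta\Big).
\]
If the $w_i(0)$ are i.i.d.\ $N(0,I_d/d)$, then
\begin{equation}\label{eq:gauss}
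\Big(\E\sup_{t\le T}|\cR(t)-\hat\cR(t)|^2\Big)^{1/2}\le Ce^{CT}\Big(\frac1{p^2}+\frac{k+1}{pd}\Big).
\end{equation}
\end{theorem}

For fixed $k$ and $p\asymp d$ the error is $p^{-2}$, where \eqref{eq:old} gives $p^{-1/2}$ up to a logarithm. The proof is in Appendix~\ref{app:corr}. It expands both $\cR$ and $\hat\cR$ to first order in $1/p$ and $\chi_0$, and matches the coefficients on permutation-symmetric configurations.

\subsection{Optimality of the rates}

For a predicted risk $\cR'$, let $\Err(\cR')=(\E\sup_{t\le1}|\cR(t)-\cR'(t)|^2)^{1/2}$. Put $\sigma_j=\E\sigma^{(j)}(y)$, where $y\sim N(0,1)$.

\begin{theorem}\label{thm:lower}
Fix $k$, and fix $f^\star$ and $\sigma$ as in Theorem~\ref{thm:corr}, with $\sigma_1\ne0$. Let the $w_i(0)$ be i.i.d.\ $N(0,I_d/d)$. There are $c>0$ and $p_0$ such that
\[
\Err(\tilde\cR)\ge c/p\qquad\text{for all }p\ge p_0\text{ and all }d>k.
\]
If also $\sigma_2\ne0$, then $\Err(\bar\cR)\ge c(1/p+1/d)$ and $\Err(\hat\cR)\ge c/(pd)$ for all $p,d\ge p_0$.
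\end{theorem}

For such activations, Theorems~\ref{thm:main}(ii) and~\ref{thm:hd} thus give the exact order of the error for every target. So does \eqref{eq:gauss} when $d$ is large and $d=O(p)$. The dependence on time is also necessary.

\begin{proposition}\label{prop:time}
There are $\sigma$, $f^\star$ and initial laws satisfying the hypotheses of Theorem~\ref{thm:main}(ii), and constants $c,C_1>0$, with the following property. For all large $p$ and all $d\ge d_0(p)$, at time $T=C_1\log p$ one has $\tilde\cR(T)-\cR(T)\ge c/\log p$ with probability at least $3/4$. In particular, the factor $e^{CT}$ cannot be replaced by $e^{o(T)}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Because they start from the network's own reduced parameters, the dimensionless ODEs reproduce the Monte Carlo fluctuation of its risk. Their error is of order $1/p$. In high dimension and from a Gaussian start, this error comes from one collective quantity, the mean cosine between neurons, and one more equation removes it. We do not know whether the term $p^{-2}$ in \eqref{eq:gauss} is attained, or whether Theorem~\ref{thm:main}(ii) holds when both of its alternative conditions fail.

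\begin{thebibliography}{99}\small
\bibitem{SS} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{Veiga} R.~Veiga, L.~Stephan, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{MMN} S.~Mei, A.~Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. \emph{COLT}, 2019.
\bibitem{ASKL} L.~Arnaboldi, L.~Stephan, F.~Krzakala and B.~Loureiro. From high-dimensional \& mean-field dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks. arXiv:2302.05882, 2023.
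\bibitem{ABM} E.~Abbe, E.~Boix-Adser\`a and T.~Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}, 2022.
\bibitem{HC} K.~Hajjar and L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electron. Res. Arch.} 31, 2023.
\bibitem{BMZ} R.~Berthier, A.~Montanari and K.~Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.
\bibitem{ZXDF} M.~Zhou, W.~Xu, S.~S. Du and M.~Fazel. Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.
\bibitem{RZG} Y.~Ren, M.~Zhou and R.~Ge. Depth separation with multilayer mean-field networks. \emph{ICLR}, 2023.
\bibitem{CRBV} Z.~Chen, G.~Rotskoff, J.~Bruna and E.~Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. \emph{NeurIPS}, 2020.
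\bibitem{DL} A.~Descours and G.~Lacour. Fluctuations of nonlinear observables in mean field neural network training. arXiv:2610.09768, 2026.
\bibitem{GWB} M.~Glasgow, D.~Wu and J.~Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
\bibitem{GB} M.~Glasgow and J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
\bibitem{vM} R.~von Mises. On the asymptotic distribution of differentiable statistical functions. \emph{Ann. Math. Statist.} 18, 1947.
\bibitem{CST} J.-F. Chassagneux, L.~Szpruch and A.~Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556, 2019.
\bibitem{Due} M.~Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. arXiv:1912.01366, 2019.
\bibitem{ZBG} S.~Zhou, J.~Barbier and S.~Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.
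\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We may assume $T\ge1$. We write $C_T$ for any quantity of the form $Ce^{CT}$, and $O_T(a)$ for a term of norm at most $C_Ta$. For $s\ge2$, $\|X\|_s$ is the $L^s(\mathbb P_\Theta)$ norm of the norm of $X$. By Markov's inequality with $s=2+z^2$, we have $\|X\|\le e\|X\|_s$ with probability at least $1-e^{-z^2}$. It therefore suffices to bound moments.

\paragraph{Matching the equations.}
The variables of \cite{ASKL} are $M_{ia}=m_i\cdot w^\star_a$ and $q_i=r_i^2$. Under \eqref{eq:gf}, their derivatives are $-p\,w^\star_a\cdot\nabla_{m_i}\cR$ and $-2p\,r_i\partial_{r_i}\cR$. In (MF-ODE), these derivatives and the risk are averaged over off-diagonal cosines having the law of $\xi$. In (HDMF-ODE), those cosines are set to zero. Each term of the risk involves at most one cosine, so by \eqref{eq:mehler} the two operations replace $S_{\xi_{ij}}$ by $P_n$ and by $E_0$ respectively. In both cases $\cL_P$ is even in each $r_i$. Hence $|\dot q_i|\le Cq_i$, and the change of variables causes no difficulty at $q_i=0$.

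\paragraph{Deterministic comparisons.}
Let $\mathsf H$ be the $L^2$ space of the Gaussian measure on $\R^d$. Define $\Phi(w)=\sigma(w\cdot x)\in\mathsf H$ and $A(w)=D\Phi(w)$, so that $A(w)a=\sigma'(w\cdot x)\,a\cdot x$. Then
\begin{equation}\label{eq:A}
\|A(w)\|\le K,\qquad\|A(w)-A(w')\|\le\sqrt3K|w-w'|,
\end{equation}
and the same bounds hold for $D\psi$. For $\|P\|\le2$, the expressions \eqref{eq:L} and \eqref{eq:red} are therefore bounded by $C$. They are also $C$-Lipschitz in $P$, and in $\Theta$ for the norm $\max_i|\theta_i|$.

The \emph{symmetrised system} is \eqref{eq:L}--\eqref{eq:red} with $P=P_n$ and with the terms containing $I-P$ deleted. Call its risk $\Rs(t)$. The deleted terms are at most $C/p$, so Gr\"onwall's lemma and \eqref{eq:Pn} give
\begin{equation}\label{eq:det}
\sup_{t\le T}|\tilde\cR-\Rs|\le C_T/p,\qquad\sup_{t\le T}|\tilde\cR-\bar\cR|\le C_T/n .
\end{equation}
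The second bound proves Theorem~\ref{thm:hd}, given Theorem~\ref{thm:main}.

We will also use a consequence of Gaussian integration by parts in \eqref{eq:gf}:
\begin{equation}\label{eq:stein}
\dot w_i^\perp=D_iw_i^\perp-\frac1p\sum_jH_{ij}w_j^\perp,
\end{equation}
where $D_i=\E[(f^\star-f_W)\sigma''(w_i\cdot x)]$ and $H_{ij}=\E[\sigma'(w_i\cdot x)\sigma'(w_j\cdot x)]$.

\paragraph{Moment inequalities.}
The following facts are standard.
\begin{lemma}\label{lem:mom}
Let $s\ge2$, and let all variables take values in a separable Hilbert space.
\begin{enumerate}
\item[(a)] Martingale differences satisfy $\|\sum_iX_i\|_s^2\le(s-1)\sum_i\|X_i\|_s^2$.
\item[(b)] Let $O_1,\dots,O_p$ be independent and $j\le3$. For distinct $i_1,\dots,i_j$, let $X_{i_1\dots i_j}$ be a function of $O_{i_1},\dots,O_{i_j}$ that has mean zero in each argument when the others are fixed. Then
\[
\Big\|\sum X_{i_1\dots i_j}\Big\|_s\le Cs^{j/2}\Big(\sum\|X_{i_1\dots i_j}\|_s^2\Big)^{1/2}.
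\]
\end{enumerate}
\end{lemma}
\begin{proof}
For real variables, (a) is \cite[Theorem 2.1]{Rio}. In general, apply the real case to $\gamma(X_i)$, where $\gamma$ is an independent isonormal Gaussian process, and use $\|\gamma(X)\|_s=\|N(0,1)\|_s\|X\|_s$. For (b), split the sum according to the order of the indices. Apply (a) to the largest index, then to the next largest, and so on. At each step, place the variables already treated at the start of the filtration.
\end{proof}

\section{Mean-field approximation: proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Rotation invariance.}
Let $G$ be the orthogonal group of $V^\perp$, acting trivially on $V$. It acts unitarily on $\mathsf H$ by $\pi_Of=f\circ O^{-1}$, and $\Phi(Ow)=\pi_O\Phi(w)$. The Haar average $\Pi=\int\pi_O\,dO$ is the orthogonal projection on invariant functions. We realise $g_i=O_ig$, with $g$ fixed and the $O_i$ independent and Haar distributed.

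Let $(m_i(t),r_i(t))$ solve the symmetrised system, let $F_t$ be the corresponding value of $F$, and set
\[
u_i(t)=m_i(t)+r_i(t)g_i,\qquad h_t=f^\star-\frac1p\sum_j\Pi\Phi(u_j(t)).
\]
The function $h_t$ is invariant and does not depend on the $O_i$. By \eqref{eq:mehler}, for every unit vector $g'\in V^\perp$,
\begin{equation}\label{eq:lift}
\langle\Phi(m+rg'),h_t\rangle=\langle\psi(m,r),P_n(f^\star-F_t)\rangle .
\end{equation}
Taking gradients gives $\dot u_i=A(u_i)^*h_t$. Formula \eqref{eq:mehler} also gives $\Rs(t)=\frac12\|h_t\|^2$. The right side of \eqref{eq:lift} is even in $r$ and has a $C$-Lipschitz gradient. Hence
\begin{equation}\label{eq:radii}
e^{-Ct}r_i\le r_i(t)\le e^{Ct}r_i .
\end{equation}
In particular, $h_t$ is $C_Tr_\av$-Lipschitz along $V^\perp$.

\paragraph{First-order bound.}
Put
\[
\Delta_i=w_i-u_i,\qquad\zeta_i=(I-\Pi)\Phi(u_i),\qquad\zeta=\frac1p\sum_i\zeta_i,\qquad\mathsf e=f_W-\frac1p\sum_i\Pi\Phi(u_i).
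\]
Then $f^\star-f_W=h-\mathsf e$, $\Delta_i(0)=0$, and
\begin{equation}\label{eq:err}
\dot\Delta_i=\big(A(w_i)-A(u_i)\big)^*h-A(w_i)^*\mathsf e,\qquad
\mathsf e=\zeta+\frac1p\sum_i\big(\Phi(w_i)-\Phi(u_i)\big).
\end{equation}
Write $\|\cdot\|_\infty$ for the supremum over $[0,T]$. Let $\mathsf X$ be the Hilbert space $H^1([0,T];\mathsf H)$, so that $\|\cdot\|_\infty\le C\|\cdot\|_{\mathsf X}$. The paths $\zeta_i$ are independent, centred, and bounded by $C_T$ in $\mathsf X$. Set $Z=\|\zeta\|_\infty$. Gr\"onwall's lemma, \eqref{eq:A} and Lemma~\ref{lem:mom}(a) give
\begin{equation}\label{eq:first}
\max_i\|\Delta_i\|_\infty+\|\mathsf e\|_\infty\le C_TZ,\qquad\|Z\|_s\le C_T\sqrt{s/p}.
\end{equation}

\paragraph{Linearisation.}
The next lemma lets us linearise \eqref{eq:err} without a third derivative of $\sigma$.

\begin{lemma}\label{lem:taylor}
Let $|h|\le2K$, and let $h$ be $\ell$-Lipschitz along $V^\perp$. Put $B(w)=\E[h(x)\sigma''(w\cdot x)xx^\top]$. Then $\|B(w)\|\le C$, and
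\[
\big|\big(A(u+\Delta)-A(u)\big)^*h-B(u)\Delta\big|\le C|\Delta|\min\Big\{1,\;L|\Delta|,\;\frac{(1+\ell)|\Delta|}{|u^\perp|}\Big\}.
\]
\end{lemma}
\begin{proof}
The vector on the left is $\int_0^1(B(u+a\Delta)-B(u))\Delta\,da$. Testing against unit vectors shows that $\|B\|\le C$ and that $B$ is $CL$-Lipschitz. This gives the first two bounds.

For the third we may assume $|\Delta|\le|u^\perp|/2$, so that $|w^\perp|\ge|u^\perp|/2>0$ on the segment from $u$ to $u+\Delta$. Suppose first that $\sigma$ is smooth, and put $v=w^\perp/|w^\perp|$. Then $\sigma'''(w\cdot x)=|w^\perp|^{-1}\partial_v[\sigma''(w\cdot x)]$, where the derivative is in $x$. For unit vectors $a_1,a_2,a_3$, integration by parts gives
\[
DB(w)[a_1,a_2,a_3]=\frac1{|w^\perp|}\E\Big[\sigma''(w\cdot x)\,(v\cdot x-\partial_v)\Big(h(x)\prod_{j=1}^3a_j\cdot x\Big)\Big].
\]
This is at most $C(1+\ell)/|w^\perp|$ in absolute value, so $B$ is $C(1+\ell)/|u^\perp|$-Lipschitz on the segment. For general $\sigma$, mollify. The second derivatives converge boundedly and almost everywhere, and $w\cdot x$ has a density. So $B$ converges at every point of the segment, and the Lipschitz bound passes to the limit.
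\end{proof}

Let $B_t$ be the matrix associated with $h_t$, and let $\lambda_i=\min\{L,(1+r_\av)/r_i,1/\varepsilon\}$. For every $\lambda\in[0,\infty]$ we have $\min\{Z,\lambda Z^2\}\le\min\{\lambda,1/\varepsilon\}(Z^2+\varepsilon^2)$. Lemma~\ref{lem:taylor}, \eqref{eq:radii} and \eqref{eq:first} therefore turn \eqref{eq:err} into
\begin{equation}\label{eq:lin}
\begin{split}
\dot\Delta_i&=B_t(u_i)\Delta_i-A(u_i)^*\mathsf e+O_T\big((1+\lambda_i)(Z^2+\varepsilon^2)\big),\\
\mathsf e&=\zeta+\frac1p\sum_iA(u_i)\Delta_i+O_T(Z^2).
\end{split}
\end{equation}
For a continuous path $y$ in $\mathsf H$, define $\cN_iy=A(u_i)\delta$, where $\dot\delta=B_t(u_i)\delta+A(u_i)^*y$ and $\delta(0)=0$. Since $t\mapsto A(u_i(t))$ is $C$-Lipschitz,
\begin{equation}\label{eq:volterra}
\|(\cN_iy)_t\|\le C\int_0^te^{C(t-t')}\|y_{t'}\|\,dt',\qquad\|\cN_iy\|_{\mathsf X}\le C_T\|y\|_\infty .
\end{equation}
Put $\hat\cN=\frac1p\sum_i\cN_i$ and $\cN=\E\hat\cN$. Both satisfy \eqref{eq:volterra}. Their $j$-th iterated kernels are bounded by $C^je^{C(t-t')}(t-t')^{j-1}/(j-1)!$. By the Neumann series, $I+\hat\cN$ and $I+\cN$ thus have inverses of norm at most $C_T$ for $\|\cdot\|_\infty$. The identity $(I+\cN)^{-1}=I-\cN(I+\cN)^{-1}$ gives the same bound on $\mathsf X$. Finally, \eqref{eq:lin} implies
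\begin{equation}\label{eq:closed}
(I+\hat\cN)\mathsf e=\zeta+\varrho,\qquad\|\varrho\|_\infty\le C_T\Lambda(Z^2+\varepsilon^2).
\end{equation}

\paragraph{Cancellation of the leading term.}
Since $h_t$ is invariant, $\cN_i=\pi_{O_i}\cN_i^0\pi_{O_i}^{-1}$ for a deterministic operator $\cN_i^0$. Hence $\cN$ commutes with every $\pi_O$, and so with $\Pi$. Define
\[
y_j=(I+\cN)^{-1}\zeta_j,\qquad y=\frac1p\sum_jy_j .
\]
Each $y_j$ is a centred function of $O_j$, bounded by $C_T$ in $\mathsf X$. Moreover $\Pi y=0$, because $\Pi\zeta=0$. By \eqref{eq:closed},
\[
(I+\hat\cN)(\mathsf e-y)=\varrho-\frac1{p^2}\sum_{i,j}(\cN_i-\E\cN_i)\,y_j .
\]
The terms with $i=j$ contribute $O_T(1/p)$. The others have mean zero in both $O_i$ and $O_j$. By Lemma~\ref{lem:mom}(b) in $\mathsf X$, they contribute at most $C_Ts/p$ in $L^s$. With \eqref{eq:first} we obtain
\[
\big\|\,\|\mathsf e-y\|_\infty\big\|_s\le C_T\Lambda(s/p+\varepsilon^2).
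\]
Since $\langle h_t,y_t\rangle=0$, we have $\cR(t)-\Rs(t)=\frac12\|\mathsf e_t\|^2-\langle h_t,\mathsf e_t-y_t\rangle$. Consequently
\begin{equation}\label{eq:momentmain}
\Big\|\sup_{t\le T}|\cR-\Rs|\Big\|_s\le C_T\Lambda(s/p+\varepsilon^2).
\end{equation}
Taking $s=2+z^2$ and using \eqref{eq:det} proves (i).

\paragraph{Proof of (ii).}
If $L\le K$, then $\Lambda\le1+K$. Suppose instead that $\E[1/r_1]\le K$. The risks are bounded, so we may assume $\varepsilon\le1$. Assumption~\ref{as:init} and Jensen's inequality over the coordinates give $\E e^{|w_1(0)|^2/C}\le2$. Hence $r_\av^2\le C(1+z^2/p)\le C$ with probability at least $1-e^{-z^2}$. By Hoeffding's inequality, $\frac1p\sum_i\min\{1/r_i,1/\varepsilon\}\le K+1$ with probability at least $1-e^{-2p\varepsilon^2}\ge1-e^{-z^2}$. On these two events $\Lambda\le C$. This proves the bound with probability $1-3e^{-z^2}$, and replacing $z$ by $z+2$ concludes. \qed

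\section{Finite-width correction: proof of Theorem \ref{thm:corr}}\label{app:corr}

Put $\kappa=1/p+1/n+\eta$. We prove that, for $s\ge2$,
\begin{equation}\label{eq:goal}
\Big\|\sup_{t\le T}|\cR-\hat\cR|\Big\|_s\le C_Ts^2\kappa/p .
\end{equation}
Lemma~\ref{lem:mom} will be applied in $H^1([0,T])$, whose norm controls the supremum.

\subsection{Dependence on the initial measure}

Let $U$ be a Euclidean space containing $V$, with a distinguished last coordinate orthogonal to $V$. Define $\psi$, $\psi_1$ and $E_\ell$ on $U$ as before. Given a finite signed measure $\mu$ on $U$, a self-adjoint operator $P$, and numbers $\tau,\chi_0$, solve
\begin{align*}
\dot X_t(v)&=-D\psi(X_t(v))^*\big[P^t(F_t-f^\star)+\tau(I-P^t)\psi(X_t(v))\big],& X_0(v)&=v,\\
\dot\chi_t&=-2\Big\|E_0\int\psi_1(X_t)\,d\mu\Big\|^2(\chi_t+\tau),
\end{align*}
where $F_t=\int\psi(X_t)\,d\mu$ and $P^t=P+\chi_tE_1$. Let $\cV(\mu,P,\tau,\chi_0)$ be the function
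\[
t\mapsto\frac12\langle F_t-f^\star,P^t(F_t-f^\star)\rangle+\frac\tau2\int\langle\psi(X_t),(I-P^t)\psi(X_t)\rangle\,d\mu ,
\]
and put $\cU_P(\mu)=\cV(\mu,P,0,0)$. Measures carry the total variation norm. For functions of a measure, $D$ denotes the derivative in $\mu$.

\begin{lemma}\label{lem:smooth}
On the set where $\|\mu\|,\|P\|,|\tau|,|\chi_0|,|a_1|,\dots,|a_5|<3$, the map
\[
\big(\mu,P,\tau,\chi_0,(a_j,v_j)_{j\le5}\big)\mapsto\cV\Big(\mu+\sum_ja_j\delta_{v_j},P,\tau,\chi_0\Big)\in C^1([0,T])
\]
is $C^6$, and its derivatives of order at most six are bounded by $C_T$. Moreover, for $j\le5$,
\begin{equation}\label{eq:rep}
D^j\cV[\nu_1,\dots,\nu_j]=\int D^j\cV[\delta_{v_1},\dots,\delta_{v_j}]\,\nu_1(dv_1)\cdots\nu_j(dv_j).
\end{equation}
\end{lemma}
\begin{proof}
We have $D^j\psi(v)[b_1,\dots,b_j]=\sigma^{(j)}(v\cdot x)\prod_l(b_l\cdot x)$. By H\"older's inequality, the maps $\psi$, $D\psi$ and $\psi_1$ have bounded Lipschitz derivatives up to order six, with constants independent of $\dim U$.

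View the system as an ODE for $(X_t-\mathrm{id},(X_t(v_j))_j,\chi_t)$ in the Banach space $C_b(U;U)\times U^5\times\R$. Its right side is built from composition with these three maps and from bounded multilinear operations. Also, $|\chi_t+\tau|$ is nonincreasing. The right side is therefore $C^6$ in the state and the parameters, with derivatives bounded by $C$ along solutions. Each variational equation is linear, with a coefficient bounded by $C$ and a source that is polynomial in the lower variations. Induction and Gr\"onwall's lemma bound all variations by $C_T$. Both $\cV$ and $\partial_t\cV$ are built from the state by the same operations, which proves the first claim.

For finitely supported $\nu_l$, \eqref{eq:rep} is multilinearity. In general, let $\nu_l^N$ be the images of $\nu_l$ under finitely valued maps that converge pointwise to the identity. Dominated convergence and Gr\"onwall's lemma give $\cV(\mu+\sum_la_l\nu_l^N,\cdot)\to\cV(\mu+\sum_la_l\nu_l,\cdot)$ at every time. By the first claim, derivatives of order at most five are limits of finite differences, uniformly in $N$. So the left side of \eqref{eq:rep} passes to the limit. The right side does too, because its integrand is bounded and continuous.
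\end{proof}

Let $\cG(\mu,P)$ be one of $\partial_\tau\cV(\mu,P,0,0)$, $\partial_{\chi_0}\cV(\mu,P,0,0)$ and $D^2\cU_P(\mu)[\delta_{v_1},\delta_{v_2}]$. By the lemma, $D\cG[\nu]=\int D\cG[\delta_v]\,\nu(dv)$, and the integrand has two derivatives in $v$ bounded by $C_T$. Let $\rho$ be a probability measure. Integrating along the segment from $(\delta_{v_0},E_0)$ to $(\rho,P)$, and expanding the integrand at $v_0$, we get
\begin{equation}\label{eq:conc}
\cG(\rho,P)=\cG(\delta_{v_0},E_0)+O_T\Big(\|P-E_0\|+\Big|\int(v-v_0)\,d\rho\Big|+\int|v-v_0|^2\,d\rho\Big).
\end{equation}

\subsection{Expansion of the corrected equations}

Take $U=V\times\R$ and $\rho=\frac1p\sum_i\delta_{\theta_i}$. Then $\hat\cR=\cV(\rho,P_n,1/p,\chi_0)$ and $\Rs=\cV(\rho,P_n,0,0)$. Let $\hat\beta$ and $\hat\alpha$ be the derivatives of $\cV$ in $\tau$ and in $\chi_0$ at $(\delta_{\theta_\av},E_0,0,0)$. Taylor's formula, \eqref{eq:conc} and \eqref{eq:Pn} give
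\begin{equation}\label{eq:exphat}
\hat\cR=\Rs+\hat\beta/p+\hat\alpha\chi_0+O_T\big(\chi_0^2+\kappa|\chi_0|+\kappa/p\big).
\end{equation}
Lemma~\ref{lem:mom}(b) gives $\|\chi_0\|_s\le Cs/p$. The remainder is therefore at most $C_Ts^2\kappa/p$ in $L^s$.

\subsection{Expansion of the gradient flow}

Now take $U=\R^d$, and write $\cU=\cU_I$. With expectations under $\mathbb P_\Theta$, set
\[
\bar\mu=\frac1p\sum_i\E\delta_{w_i(0)},\qquad\nu_i=\delta_{w_i(0)}-\E\delta_{w_i(0)},\qquad\nu=\frac1p\sum_i\nu_i .
\]
Then $\cR=\cU(\bar\mu+\nu)$.

Suppose that $V'\supset V$ has codimension $n'\ge1$, and that a signed measure $\mu$ is invariant under the orthogonal group of $V'^\perp$. Let $\mu'$ be its image under $w\mapsto(w_{V'},|w_{V'^\perp}|)$. As in \eqref{eq:lift}, the flow on $\R^d$ is obtained from the flow on $V'\times\R$ by keeping the directions fixed. Thus
\begin{equation}\label{eq:reduce}
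\cU(\mu)=\cU_{P_{n'}}(\mu').
\end{equation}
In particular, $\cU(\bar\mu)=\Rs$.

\begin{lemma}\label{lem:vm}
We have $\big\|\cU(\bar\mu+\nu)-\sum_{j=0}^3\frac1{j!}D^j\cU(\bar\mu)[\nu,\dots,\nu]\big\|_s\le C_Ts^2/p^2$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be $\cU$ minus its cubic Taylor polynomial at $\bar\mu$. Consider the probability measures $\mu^i=\bar\mu+\frac1p\sum_{l\le i}\nu_l$. Let $b_j$ be the supremum of $\|D^j\mathcal F(\mu^i)[\omega_1,\dots,\omega_j]\|_s$ over $i\le p$ and over deterministic measures $\omega_l$ of norm at most $2$. Lemma~\ref{lem:smooth} bounds $b_4$ and $D^5\mathcal F$ by $C_T$.

For $j\le3$ we have $D^j\mathcal F(\mu^0)=0$. Write $D^j\mathcal F(\mu^i)$ as the sum of its increments, and expand the $l$-th increment at $\mu^{l-1}$ in powers of $\nu_l/p$, with a remainder involving $D^5\mathcal F$. The measure $\nu_l$ is independent of $\mu^{l-1}$, and by \eqref{eq:rep} the linear terms are martingale differences. Use Lemma~\ref{lem:mom}(a) for those and the triangle inequality for the others. This gives
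\[
b_j\le\sqrt{s/p}\;b_{j+1}+\sum_{q=2}^{4-j}p^{1-q}\,b_{j+q}+C_Tp^{j-4}.
\]
Since $p^{1-q}\le p^{-q/2}$ for $q\ge2$, descending induction yields $b_j\le C_T(s/p)^{(4-j)/2}$. The case $j=0$ is the claim.
\end{proof}

Let $\Gamma_j(w_1,\dots,w_j)=D^j\cU(\bar\mu)[\delta_{w_1},\dots,\delta_{w_j}]$. Both $\cU$ and $\bar\mu$ are $G$-invariant, so $\Gamma_j$ is unchanged when the same element of $G$ is applied to all its arguments.

\paragraph{First order.}
The function $\Gamma_1$ is constant on orbits, so $D\cU(\bar\mu)[\nu]=0$.

\paragraph{Third order.}
Put $Y_{ijl}=D^3\cU(\bar\mu)[\nu_i,\nu_j,\nu_l]$, and consider $p^{-3}\sum_{i,j,l}Y_{ijl}$. The terms $Y_{iii}$ contribute $O_T(p^{-2})$.

For $i\ne l$, invariance makes $Y_{iil}$ a function of $\xi_{il}$. It has mean zero in $g_l$, and hence also in $g_i$. By Lemma~\ref{lem:mom}(b), these terms contribute at most $C_Ts/p^2$ in $L^s$.

For distinct indices, $Y_{ijl}$ has mean zero in each direction. At each time, its value and its time derivative are $C_Tr_l$-Lipschitz in $g_l$. A centred real $1$-Lipschitz function of a uniform unit vector of $\R^n$ has $L^s$ norm at most $C\sqrt{s/n}$ \cite[Theorem 5.1.4]{Ver}. Minkowski's inequality in time then gives $\|Y_{ijl}\|_s\le C_Tr_l\sqrt{s/n}$. Since $\frac1p\sum_lr_l^2\le K^2+\eta$, Lemma~\ref{lem:mom}(b) bounds the contribution of these terms by
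\[
C_Ts^2p^{-3/2}n^{-1/2}(1+\sqrt\eta)\le C_Ts^2\kappa/p .
\]

\paragraph{Second order.}
By invariance, $\Gamma_2(m+rg,m'+r'g')=\cK(\theta,\theta',g\cdot g')$ for some function $\cK$. By \eqref{eq:rep},
\begin{equation}\label{eq:second}
D^2\cU(\bar\mu)[\nu_i,\nu_j]=\cK(\theta_i,\theta_j,\xi_{ij})-\E_\xi\cK(\theta_i,\theta_j,\xi),
\end{equation}
where $\xi_{ii}=1$. We compare $\cK$ with a kernel that does not depend on $d$ or $p$. On $V\times\R^2\times\R$, put $v_0=(m_\av,0,r_\av)$ and
\[
\cK_\infty(\theta,\theta',c)=D^2\cU_{E_0}(\delta_{v_0})\big[\delta_{(m,\,r(1,0),\,0)},\;\delta_{(m',\,r'(c,\sqrt{1-c^2}),\,0)}\big].
\]
We claim that, uniformly in the arguments,
\begin{equation}\label{eq:KK}
\cK=\cK_\infty+O_T(1/n+\eta).
\end{equation}
For $n\le2$ this holds because both kernels are bounded. For $n\ge3$, let $V'$ be the sum of $V$ and a plane of $V^\perp$ containing $g$ and $g'$. Apply \eqref{eq:reduce} to $\bar\mu+a\delta_{m+rg}+a'\delta_{m'+r'g'}$, and differentiate in $a$ and $a'$ at zero. This shows that $\cK$ is given by the formula for $\cK_\infty$, with $(\bar\mu',P_{n-2})$ in place of $(\delta_{v_0},E_0)$. The measure $\bar\mu'$ is the law of $(m_i,r_iy,r_i\sqrt{1-|y|^2})$, where $i$ is uniform and $y$ is the projection of an independent uniform direction on the plane. We have $\E y=0$ and $\E|y|^2=2/n$. Both integrals in \eqref{eq:conc} are therefore at most $C(1/n+\eta)$, and \eqref{eq:KK} follows.

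Put $J(c)=\cK_\infty(\theta_\av,\theta_\av,c)$ and $\delta=|\theta-\theta_\av|+|\theta'-\theta_\av|$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Klin}
\cK_\infty(\theta,\theta',c)-\cK_\infty(\theta,\theta',0)=cJ'(0)+O_T(c^2+|c|\delta).
\end{equation}
Indeed, for $|c|\ge1/2$ this follows from boundedness. For $|c|<1/2$ and $\delta\le1$ it is Taylor's formula, since then $r'\le K+1$. For $|c|<1/2$ and $\delta>1$ it follows from $\partial_c\cK_\infty=O_T(r')=O_T(\delta)$.

Let $\delta_{ij}$ be the value of $\delta$ at $(\theta_i,\theta_j)$. For $i\ne j$, the expression \eqref{eq:second} equals $J'(0)\xi_{ij}+Y_{ij}$, where $Y_{ij}$ has mean zero in each direction. By \eqref{eq:KK}, \eqref{eq:Klin} and $\|\xi\|_s\le C\sqrt{s/n}$,
\[
\|Y_{ij}\|_s\le C_Ts\,(1/n+\eta+\delta_{ij}/\sqrt n).
\]
The mean square of the $\delta_{ij}$ is at most $4\eta$. Lemma~\ref{lem:mom}(b) thus gives $\|p^{-2}\sum_{i\ne j}Y_{ij}\|_s\le C_Ts^2\kappa/p$.

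For $i=j$, the expression \eqref{eq:second} equals
\[
\cK_\infty(\theta_i,\theta_i,1)-\cK_\infty(\theta_i,\theta_i,0)+O_T(\kappa+\delta_{ii}/\sqrt n).
\]
The leading part has second derivatives in $\theta_i$ bounded by $C_T$, and $\sum_i(\theta_i-\theta_\av)=0$. The average over $i$ is therefore $J(1)-J(0)+O_T(\kappa)$.

Set $\alpha=J'(0)/2$ and $\beta=(J(1)-J(0))/2$. Inserting the three orders into Lemma~\ref{lem:vm}, we obtain
\begin{equation}\label{eq:exp}
\big\|\cR-\Rs-\beta/p-\alpha\chi_0\big\|_s\le C_Ts^2\kappa/p .
\end{equation}

\subsection{Matching the coefficients}

By \eqref{eq:exphat} and \eqref{eq:exp}, the bound \eqref{eq:goal} follows once we show that $\alpha=\hat\alpha$ and $\beta=\hat\beta$. These four functions of time depend only on $\sigma$, on $f^\star$ as a function on $V$, and on $\theta_\av$. We may therefore compare them using any $p$ and $d$, and with all $\theta_i$ equal to $\theta_\av$. They are continuous in $\theta_\av$, so we may assume $r_\av>0$. In this subsection errors are measured in the supremum norm.

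\paragraph{Symmetric configurations.}
Start \eqref{eq:gf} with all $\theta_i=\theta_\av$ and all $\xi_{ij}=c\in[0,1/2]$ for $i\ne j$. Call the risk $\cR_{p,c}$. By permutation symmetry, the neurons keep a common parameter $\theta(t)$ and a common cosine $\chi(t)$. By \eqref{eq:stein}, their common radius stays positive, and
\[
\dot g_i=-\frac{H}{p}\sum_{j\ne i}(g_j-\chi g_i),\qquad H=\langle\psi_1(\theta),S_\chi\psi_1(\theta)\rangle .
\]
Therefore
\[
\dot\chi=-\frac{2H}p\big[1-\chi^2+(p-2)(\chi-\chi^2)\big]=-2H(1-\chi)\Big(\chi+\frac{1-\chi}p\Big),
\]
while $\theta$ solves \eqref{eq:red} with $P=S_\chi$, and the risk is $\cL_{S_\chi}$. We have $|\chi|\le C_T(c+1/p)$ and $\|S_\chi-E_0-\chi E_1\|\le\chi^2$. So these equations agree with those defining $\cV(\delta_{\theta_\av},E_0,1/p,c)$ up to $O_T(c^2+p^{-2})$. Put $\cR_\infty=\cU_{E_0}(\delta_{\theta_\av})$. Gr\"onwall's lemma and Lemma~\ref{lem:smooth} give
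\begin{equation}\label{eq:sym}
\cR_{p,c}=\cR_\infty+\hat\beta/p+\hat\alpha c+O_T(c^2+p^{-2}).
\end{equation}

We will also use that the risk along \eqref{eq:gf} is a continuous function of the initial $m_i$ and the initial Gram matrix of the $w_i^\perp$, and that this function does not depend on $d$. Indeed, by \eqref{eq:stein} the $w_i^\perp$ stay in their initial span. We may therefore replace them by the rows of the square root of their Gram matrix.

\paragraph{The coefficient $\beta$.}
Let $d\to\infty$ in \eqref{eq:exp}, with $p$ fixed and $\eta=0$. The off-diagonal cosines tend to zero in probability, and $\Rs\to\cR_\infty$. Hence $\cR_{p,0}=\cR_\infty+\beta/p+O_T(p^{-2})$. Comparing with \eqref{eq:sym} as $p\to\infty$ gives $\beta=\hat\beta$.

\paragraph{The coefficient $\alpha$.}
Fix a unit vector $v\in V^\perp$. Let $\mu_c$ be the law of $m_\av+r_\av(\sqrt c\,v+\sqrt{1-c}\,g')$, where $g'$ is a uniform unit vector of $V^\perp\cap v^\perp$. We expand $\cU(\mu_c)$ around $\bar\mu$.

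The first-order term vanishes, because both measures live on the same orbit. The second-order term is
\[
\tfrac12\big[\E\cK(\theta_\av,\theta_\av,c+(1-c)\xi')-\E\cK(\theta_\av,\theta_\av,\xi)\big],
\]
where $\xi'$ is the cosine of two independent copies of $g'$. By \eqref{eq:KK}, it tends to $(J(c)-J(0))/2=\alpha c+O_T(c^2)$ as $d\to\infty$. The measures $\mu_c$ and $\bar\mu$ have a coupling with mean distance at most $C(\sqrt c+n^{-1/2})$. Use three independent copies of this coupling in \eqref{eq:rep}, together with the bound of Lemma~\ref{lem:smooth} on the mixed derivative in the three positions. This shows that the remainder is $O_T((\sqrt c+n^{-1/2})^3)$.

On the other hand, apply \eqref{eq:momentmain} with $V\oplus\R v$ in place of $V$. It shows that $\cU(\mu_c)$ is within $C_T/p$, in $L^2$, of the risk of $p$ neurons drawn from $\mu_c$. That risk tends to $\cR_{p,c}$ in probability as $d\to\infty$. Altogether,
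\[
\cR_{p,c}=\cR_\infty+\alpha c+O_T(c^{3/2}+1/p).
\]
Compare with \eqref{eq:sym}, let $p\to\infty$, divide by $c$, and let $c\to0$. This gives $\alpha=\hat\alpha$ and proves \eqref{eq:goal}.

\paragraph{Gaussian initialisation.}
Gaussian concentration gives $(\E\eta^2)^{1/2}\le C(k+1)/d$ and $\mathbb P(r_\av>2)\le e^{-pd/2}$. Moreover $1/n\le(k+1)/d$, and both risks are bounded by $C$. Squaring \eqref{eq:goal} with $s=2$ and averaging over $\Theta$ proves \eqref{eq:gauss}. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Mean-field equations.}
First let $p,d\to\infty$ at any relative rate, and take $t\le1$. The empirical law of the $\theta_i$ tends to $\delta_{(0,1)}$, and $\|E_0\psi_1(0,1)\|^2=\|E_1\psi(0,1)\|^2=\sigma_1^2$. Also $\E(p\chi_0)^2\le2/n\to0$. The particles have bounded speed, so \eqref{eq:cmf} gives
\[
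p\chi(t)=-2\sigma_1^2t+O(t^2)+o_{\mathbb P}(1).
\]
By Gr\"onwall's lemma, the corrected and uncorrected particles are within $C\int_0^t|\chi|\le C(|\chi_0|+t^2/p)$ of each other. Hence
\[
\hat\cR(t)-\tilde\cR(t)=\frac{\chi(t)}{2p^2}\sum_{i\ne j}\langle\psi(\theta_i(t)),E_1\psi(\theta_j(t))\rangle+O(|\chi_0|+t^2/p).
\]
Together with \eqref{eq:gauss}, this yields
\[
p\big(\cR(t)-\tilde\cR(t)\big)=-\sigma_1^4t+O(t^2)+o_{\mathbb P}(1).
\]
Fixing a small $t>0$ proves the claim for all $p,d\ge d_1$, for some $d_1$.

For each of the finitely many $d<d_1$, we use time zero. With $\Phi^\circ=(I-\Pi)\Phi$,
\[
\cR(0)-\tilde\cR(0)=\frac1{p^2}\sum_{i<j}\langle\Phi^\circ(w_i),\Phi^\circ(w_j)\rangle .
\]
The terms are centred and uncorrelated. Their common variance is positive, because the kernel is continuous and is at least $\sigma_1^2$ when both arguments equal the same unit vector of $V^\perp$. The $L^2$ norm is therefore at least $c_d/p$ for $p\ge2$, with $c_d>0$.

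\paragraph{High-dimensional equations.}
Put $b_\ell=\|E_\ell\,\E\psi(\theta_1)\|^2$. Then $b_2\to\sigma_2^2/2$ as $d\to\infty$, and for $p\ge2$,
\[
\E[\cR(0)-\bar\cR(0)]=\frac{p-1}{2p}\sum_{\ell\ge2}b_\ell\,\E\xi^\ell\ge\frac{b_2}{4n}.
\]
So $\Err(\bar\cR)\ge c/n$ for large $d$. The previous paragraph and \eqref{eq:det} also give $\Err(\bar\cR)\ge c/p-C/n$. A suitable convex combination of the two inequalities proves the claim.

\paragraph{Corrected equations.}
Let $Y=\sum_{i<j}(\xi_{ij}^2-1/n)$. The $\xi_{ij}$ with $i<j$ are symmetric, pairwise independent, and independent of $\Theta$. Hence $\E[\chi_0Y\mid\Theta]=0$ and $\E Y^2\le p^2\Var(\xi^2)$. Since $\Cov(\xi^\ell,\xi^2)\ge0$ for every $\ell$,
\[
\E\big[(\cR(0)-\hat\cR(0))Y\big]=\frac{p-1}{2p}\sum_\ell b_\ell\Cov(\xi^\ell,\xi^2)\ge\frac{b_2}4\Var(\xi^2).
\]
Now $\Var(\xi^2)=2(n-1)/(n^2(n+2))$. The Cauchy--Schwarz inequality gives $\Err(\hat\cR)\ge c/(pd)$ for large $d$. \qed

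\subsection{Proof of Proposition \ref{prop:time}}

Take $k=1$, $f^\star\equiv2$ and $\sigma(u)=\sin u+\cos u-\cos2u$. Then $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''(0)=3$. The function
\[
\phi(r)=\E\sigma(ry)=e^{-r^2/2}-e^{-2r^2}\in[0,1)
\]
attains its maximum at some $r_0>0$. There we have $\E\sigma''(r_0y)=\phi'(r_0)/r_0=0$, and $\gamma:=\E\sigma'(r_0y)=e^{-r_0^2/2}$ lies in $(0,1)$. Take the initial law $\frac12\delta_0+\frac12N(0,r_0^2I_d/d)$.

Call the neurons at the origin group $A$, and the others group $B$. For large $p$, the fraction $a$ of neurons in $A$ lies in $[1/3,2/3]$ with probability at least $7/8$. Fix such a partition and let $d\to\infty$. By \eqref{eq:det} and continuity in the initial overlaps, it suffices to prove the inequality with $\bar\cR$ in place of $\tilde\cR$, for the limiting configuration. In that configuration all $m_i$ are zero, and the neurons of $B$ are orthogonal with length $r_0$. By symmetry, the $m_i$ stay zero in both systems.

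In the reduced system, group $A$ stays at the origin. Hence, for all $t$,
\begin{equation}\label{eq:stuck}
\bar\cR(t)\ge\tfrac12\big(2-(1-a)\phi(r_0)\big)^2\ge\cR(0)-C/p .
\end{equation}

Now consider \eqref{eq:gf}, and let $v$ be the unit vector along the initial centroid of $B$. By permutation symmetry, all the neurons of $A$ sit at a point $-b(t)v$, the centroid of $B$ is $u(t)v$, and the neurons of $B$ have a common length $r(t)$. Initially $b=0$ and $u=r_0/\sqrt{(1-a)p}$. Averaging \eqref{eq:stein} over each group gives
\[
\dot b=(D_A-aH_{AA})b+(1-a)H_{AB}u,\qquad\dot u=aH_{AB}b+\big(D_B-(1-a)H_{BB}\big)u,
\]
where the coefficients are the corresponding averages of $D_i$ and $H_{ij}$.

All the overlaps are determined by $(b,u,r)$. As $(b,u,r,1/p)\to(0,0,r_0,0)$, the coefficients converge, uniformly in $a$, to
\[
D_A=3\big(2-(1-a)\phi(r_0)\big)\ge3,\qquad D_B=0,\qquad H_{AA}=1,\qquad H_{AB}=\gamma,\qquad H_{BB}=\gamma^2 .
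\]
At these values, $\frac d{dt}(2b+u)=(2D_A-2a+a\gamma)b+(1-a)\gamma(2-\gamma)u$, and both coefficients are positive. So there are $\delta,c>0$ such that the following holds for large $p$, as long as $|b|+|u|+|r-r_0|\le\delta$. The coefficient $H_{AB}$ is positive, so $b$ and $u$ stay nonnegative, and $\frac d{dt}(2b+u)\ge c(2b+u)$. The flow therefore leaves this region at some time $t_1\le T=C_1\log p$.

At that time, $\frac1p\sum_i|w_i(t_1)-w_i(0)|^2\ge c\delta^2$. The energy identity and the Cauchy--Schwarz inequality give
\[
\cR(0)-\cR(T)\ge\int_0^{t_1}\frac1p\sum_i|\dot w_i|^2\,dt\ge\frac{c\delta^2}{C_1\log p}.
\]
Together with \eqref{eq:stuck}, this proves the proposition. \qed

\end{document}
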